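# How Many Causal Networks Explain the Same Episodes?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data that arrive in episodes reveal the subpopulations of a population, but not their proportions. Different ways of pooling the same episodes can therefore support different causal networks. We determine how many, in the worst case over all selection mechanisms and without assuming a functional form. For a fixed number $K$ of episode distributions over $M$ variables, the number of Markov equivalence classes is $K^M$ up to polynomial factors. With Markov blankets of bounded size it is $\Theta(M^{K-1})$, and we also find the optimal order of the list size for every error tolerance. The blankets themselves are far less ambiguous. We prove that all sparse explanations fall into at most $K$ families, each of which agrees on the blankets of all but a bounded number of variables, however large $M$ is. For analytic densities, our bound on this number is optimal up to a universal constant.

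**Keywords:** Causal Discovery, Selection Bias, Episodic Data, List Decoding

## 1 INTRODUCTION

A causal network describes a population, while a dataset often covers only part of one. Mian, Mameche, and Vreeken [13] model this situation through *episodes*, batches that each come from an unknown subpopulation of an unknown context. They propose to remove the bias by pooling suitable episodes, and give a consistency result when selection is ignorable.

Without ignorability, a difficulty remains even after we have seen every subpopulation. Suppose a study receives batches of inpatients and batches of outpatients, and admission depends on a symptom with two independent causes. Pooled in the true proportion, the causes are independent. Pooled in another proportion, they are typically dependent. The batches do not tell us which proportion is true, so both networks explain them perfectly.

This raises a natural question: *how many causal networks can explain the same episodes?* There are $2^{\Theta(M^2)}$ equivalence classes over $M$ variables, and selection may depend on all variables in any way. It is not clear that the episodes rule out much.

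We show that they do. The table gives the worst-case length of the shortest list that is guaranteed to contain the truth. The number $K\ge2$ of episode distributions is fixed, and *sparse* means that Markov blankets have size at most a fixed $\Delta\ge4$.

| Networks | Target | List length |
|---|---|---|
| sparse | all but $O(1)$ Markov blankets | $K$ |
| sparse | all Markov blankets | $O(1)$ |
| sparse | equivalence class, up to $r$ errors | $\Theta\big((1+\frac{M}{r+1})^{K-1}\big)$ |
| arbitrary | equivalence class | $K^M M^{\pm O(1)}$ |

**Contributions.** In this paper, we

- prove a structure theorem that confines the differences within each of at most $K$ families of sparse explanations to few variables,
- bound the number of sparse and of arbitrary networks that explain given episodes,
- construct episodes that attain these bounds.

After fixing notation, we present the upper bounds, then the lower bounds, and then earlier work. Proofs are in the appendix.

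## 2 PRELIMINARIES

We begin with the episodic setting and the facts about causal graphs that we need.

### 2.1 Notation and Problem Setting

The variables $X=(X_1,\dots,X_M)$ take values in a product of open intervals. As in [13], each context has its own population distribution and a hidden categorical selection variable $S$, which may depend on all of $X$. An episode is a sample from one context, conditional on one value of $S$. We know neither the context nor the value, and the frequency with which episodes arrive need not reflect the distribution of $S$.

We work in the large-sample limit, where the episodes give us densities $q_1,\dots,q_K$. Here $K$ counts the episode distributions across all contexts.

**Problem Statement (Informal).** *Given $q_1,\dots,q_K$, how long must a list of networks be to contain the network of every context?*

### 2.2 Causal Discovery

We write $(i,j\mid Z)$ for the statement $X_i\perp\!\!\!\perp X_j\mid X_Z$. A density is *Markov and faithful* to a directed acyclic graph (DAG) $G$ if its conditional independences are exactly the d-separations of $G$. It suffices to check faithfulness on statements $(i,j\mid Z)$.

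The *Markov blanket* of a variable consists of its parents, its children, and their other parents. Joining each variable to its blanket gives the *moral graph*. For a Markov and faithful density, two variables are nonadjacent in the moral graph exactly when they are independent given all others [11]. We call $G$ *$\Delta$-sparse* if all blankets have size at most $\Delta$, where $\Delta\ge1$.

The *distance* between two DAGs is the number of adjacencies and v-structures that occur in exactly one of them. It is zero exactly when they lie in the same Markov equivalence class (MEC) [18].

## 3 THEORY

We now define what it means to explain episodes and bound the number of explanations.

### 3.1 Causal Model

We make two assumptions.

**Assumption 3.1** (Coverage). Every subpopulation of every context occurs among the episodes.

**Assumption 3.2** (Regular populations). Each population has a continuous, strictly positive density that is Markov and faithful to a DAG.

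By coverage, each population is a *pool* $p=\sum_k w_kq_k$ with $w_k\ge0$ and $\sum_kw_k=1$. We call a pool that satisfies Assumption 3.2 an *explanation*, and say that its DAG *explains* the episodes. The episodes themselves need not be positive or continuous, so selection by hard thresholds is allowed.

Conversely, no amount of data can rule out an explanation with positive weights. It generates exactly the given episodes from a single context, through the selection mechanism
$$P(S=k\mid X=x)=w_kq_k(x)/p(x).$$
Our upper bounds cover all explanations, and our lower bounds use only those with positive weights.

**Problem Statement.** *Determine the largest number $N(M,K)$ of MECs that explain the same $K$ episode densities. Also determine the least $N_\Delta(M,K,r)$ such that any $K$ episode densities admit a list of that many DAGs, with an entry within distance $r$ of every $\Delta$-sparse DAG that explains them.*

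### 3.2 Families of Explanations

Two sparse explanations can be entirely different. Our first result shows that there are at most $K$ such alternatives, and that all further ambiguity amounts to reweighting a few variables.

**Theorem 3.3** (Structure of sparse explanations). *Let $d=2\Delta+1$. Any set of $\Delta$-sparse explanations can be partitioned into families $\mathcal F_1,\dots,\mathcal F_L$ whose linear spans form a direct sum, with dimensions $k_1+\dots+k_L\le K$, such that the following holds. For each $l$ there is a set $J_l$ of variables with*
$$|J_l|\le 8d^4(k_l-1)^2$$
*such that $p/p'$ depends only on $x_{J_l}$ for all $p,p'\in\mathcal F_l$. If the densities in $\mathcal F_l$ are real analytic, then*
$$|J_l|\le 64\,d\,(k_l-1).$$

Neither bound involves $M$, and no lower bound on the strength of edges is needed. Write $\beta=8d^4(K-1)^2$. A variable outside $J_l$ has the same conditional distribution given all others throughout $\mathcal F_l$, which yields the following.

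**Corollary 3.4** (Markov blankets). *There is a list of at most $K$ graphs such that every $\Delta$-sparse explanation agrees with one of them on all but $\beta$ Markov blankets. These explanations have at most $K2^{\beta^2}$ different moral graphs.*

### 3.3 Counting Networks

Reweighting a variable can open colliders far upstream. The networks in a family can thus differ much more than their blankets do. The next result limits how much.

**Theorem 3.5** (Sparse networks). *There is $M_0=M_0(K,\Delta)$ such that, for all $M\ge M_0$ and all integers $r\ge0$,*
$$N_\Delta(M,K,r)\le K\Big(1+\frac{\Delta^2\,2^{\Delta+3}M}{r+1}\Big)^{K-1}.$$

For example, two episode distributions support only $O(M)$ sparse MECs. For any fixed $K$, a list of length $O(\varepsilon^{-(K-1)})$ suffices if we accept $\varepsilon M$ errors.

Without sparsity, the count is still only singly exponential.

**Theorem 3.6** (Arbitrary networks). $N(M,K)\le K!\,(2M^2)^{K-1}K^M$.

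## 4 LOWER BOUNDS

We next show that these bounds are attained. Throughout, $K\ge2$.

### 4.1 Sparse Networks

Consider variables $c_0,a_1,c_1,\dots,a_m,c_m$. For $T\subseteq\{1,\dots,m\}$, let $G_T$ have the edges $c_{j-1}\to c_j\leftarrow a_j$ for all $j$, and the edge $c_{j-1}\to a_j$ exactly when $j\notin T$. All $G_T$ are $4$-sparse and have the same moral graph, a chain of triangles. We can make each optional edge disappear on a hyperplane of pooling weights of our choice.

**Theorem 4.1** (Realizing hyperplane arrangements). *Let $\ell_1,\dots,\ell_m$ be nonconstant affine functions on $\mathbb R^{K-1}$ with $\ell_j(0)\ne0$, and let $\Theta$ be a finite subset of the ball $\|\theta\|_1\le\frac12$. On this ball there is a family of positive analytic densities $p_\theta$, affine in $\theta$, such that for each $\theta\in\Theta$ the density $p_\theta$ is Markov and faithful to $G_T$ with $T=\{j:\ell_j(\theta)=0\}$.*

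In this construction, selection depends on the single variable $c_m$. Choosing a grid of hyperplanes matches Theorem 3.5.

**Corollary 4.2** (Optimal list size). *For fixed $K$ and $\Delta\ge4$, uniformly in $M$ and $r$,*
$$N_\Delta(M,K,r)=\Theta\Big(\big(1+\tfrac{M}{r+1}\big)^{K-1}\Big).$$

In Theorem 3.3, the number of families is optimal, and the analytic bound is optimal up to a factor of 128.

**Proposition 4.3** (Sharpness of the structure theorem).

*(a) For even $M>K$, some episodes have $K$ analytic $1$-sparse explanations, any two of which disagree on every blanket.*

*(b) For $M\ge(\Delta+1)(K-1)$, some episodes have a set of analytic $\Delta$-sparse explanations that must form a single family, and two of which disagree on $(\Delta+1)(K-1)$ blankets.*

In case (a), any list of fewer than $K$ graphs misses one of the explanations on at least half of all blankets.

### 4.2 Arbitrary Networks

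Finally, the base of the exponential in Theorem 3.6 is exact.

**Theorem 4.4** (Exponentially many networks). *For $M\ge2K-1$ we have $N(M,K)\ge K^{M-2K+1}/M^{K-1}$. Hence*
$$\lim_{M\to\infty}N(M,K)^{1/M}=K.$$

## 5 RELATED WORK

Our setting is that of Mian et al. [13]. Their ignorability assumption asks that each variable be independent of $S$ given any set of other variables. Read as a property of the generating distribution, it implies $S\perp\!\!\!\perp X$ by the chain rule, so that pooling weights within a context play no role. To our knowledge, the number of networks that remain when the weights do matter has not been studied.

**Selection Bias.** The FCI algorithm draws sound conclusions from one selected distribution [17]. Functional assumptions give stronger conclusions, for instance under selection on the outcome [19] or under truncation of additive noise models [14]. We assume coverage instead, and leave both the causal and the selection mechanisms free.

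**Mixtures and Linear Dependence.** Work on mixtures of graphical models starts from a pooled distribution and studies its components [1, 3, 7, 16]. We start from unstructured components and study their structured pools.

The closest result to Theorem 3.3 is the splitting theorem of Lovitz and Petrov [12]. It implies that a set of product tensors that spans $k$ dimensions and does not split varies in at most $k-1$ factors. This is the case of empty graphs, and we adopt their decomposition into connected sets. Our theorem allows every density to have its own graph. Rank bounds for polynomial identities [6] are similar in spirit. Fixing Markov blankets to decouple variables appears in [3, 7], and removing the terms of a sum one at a time is the classical Wronskian technique.

**Zero Patterns.** Conditional independence is a quadratic constraint [4], and Rónyai, Babai, and Ganapathy [15] bound the number of zero patterns of a list of polynomials. Applied directly to all relevant statements, their bound gives $O(M^{(\Delta+2)(K-1)})$ sparse MECs and $2^{(K-1)M}M^{O(1)}$ arbitrary ones. We reduce the exponent of the first to $K-1$ and the base of the second from $2^{K-1}$ to $K$, and show that both are optimal. Lemma A.4 combines their argument with the method of multiplicities [5], and is an algebraic counterpart of Haussler's packing bound [8].

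## 6 DISCUSSION AND CONCLUSION

We asked how much causal structure survives when the proportions of the observed subpopulations are unknown. For sparse networks, each unknown proportion costs a factor of order $M$ in the number of candidate MECs. The number of candidate moral graphs does not grow with $M$ at all. Markov blankets are therefore a much more stable target for learning from episodes than individual edges.

Our results concern distributions. They provide neither an efficient algorithm nor a sample size, and the dependences in our lower bounds can be very weak. We also leave open whether the linear bound in Theorem 3.3 holds without analyticity, and whether bounded in-degree alone gives the exponent $K-1$.

## A THEORY

### A.1 Families of Explanations

A set of nonzero functions *splits* if it has a partition into two nonempty parts whose spans intersect only in $0$. Otherwise it is *connected*.

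**Lemma A.1.** *A connected set spanning $k$ dimensions has a connected subset with the same span and at most $2k-1$ elements.*

*Proof.* Choose a basis from the set. The *support* of a member is the set of basis elements in its expansion. The supports form a connected hypergraph on the basis, as otherwise the set would split. Hence at most $k-1$ supports suffice to connect the basis. Add the corresponding members to the basis.

Suppose the resulting set splits, and consider a member on one side. The part of its expansion that comes from the other side lies in both spans, so it is zero. Thus every member is on the same side as its entire support. All elements then lie on one side, a contradiction. □

Call a positive function $f$ *$d$-local* if there is an undirected graph, with closed neighborhoods $N_f[i]$ of size at most $d$, such that the following holds. For every $i$ and value $s$, the ratio $f(x^{i\to s})/f(x)$ depends only on $x_{N_f[i]}$, where $x^{i\to s}$ is $x$ with $x_i$ replaced by $s$.

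Let $p$ be an explanation. If $i$ and $j$ are independent given all other variables, then $p(x^{i\to s})/p(x)$ does not depend on $x_j$, and by continuity this holds everywhere. So $p$ is local with respect to its moral graph. The ratio of two $\Delta$-sparse explanations is therefore $d$-local for $d=2\Delta+1$.

A *substitution* $T$ on a set $U$ is the operator that fixes $x_U$ to given values. Substitutions on disjoint sets commute. If $f$ is $d$-local, so is $Tf$. Changing one coordinate at a time shows that $Tf/f$ depends only on the variables in $N_f[U]=\bigcup_{i\in U}N_f[i]$. For functions $f_a$ we abbreviate $N_{f_a}$ to $N_a$.

**Lemma A.2.** *Let $F\not\equiv0$ be a linear combination of $d$-local functions $f_1,\dots,f_n$. Let $T_1,\dots,T_m$ be substitutions on disjoint sets $U_1,\dots,U_m$ of size at most $d$, with $T_jF\equiv0$ for all $j$. Then $m\le2d^2(n-1)$.*

*Proof.* Suppose that $m$ is larger. Choose $n$ of the sets one by one, relabeling them $U_1,\dots,U_n$, so that $U_a$ avoids $N_a[U_b]\cup N_b[U_b]$ for all $b<a$. This is possible because each step forbids at most $2d^2(n-1)$ variables. As the graphs are undirected, $U_b\cap N_a[U_a]=\emptyset$ for all $a\ne b$.

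Fix $y$ with $F(y)\neq0$, and put
$$\rho_a=\frac{T_af_a(y)}{f_a(y)}>0,\qquad \Lambda=\prod_{a=1}^n(T_a-\rho_a).$$
The function $(T_a-\rho_a)f_a$ vanishes at all points that agree with $y$ on $N_a[U_a]$. In computing $\Lambda f_a(y)$, the other factors evaluate it only at such points. Thus $\Lambda f_a(y)=0$ for all $a$, and so $\Lambda F(y)=0$. But $T_aF\equiv0$ gives $\Lambda F(y)=F(y)\prod_a(-\rho_a)\ne0$. □

**Proof of Theorem 3.3.** The explanations span at most $K$ dimensions. Among all partitions into nonempty parts whose spans form a direct sum, take one with the most parts. Each part is then connected.

Fix a part of dimension $k$. If $k=1$, it consists of one density and we are done. Otherwise, take $p_1,\dots,p_n$ from Lemma A.1, with $n\le2k-1$. The functions $f_a=p_a/p_1$ are $d$-local and form a connected set.

Let $I_a$ be the set of variables on which $f_a$ depends. Then $I_1=\emptyset$, and $I_a\ne\emptyset$ for $a>1$. Write $I_A=\bigcup_{a\in A}I_a$ and $J=I_{\{1,\dots,n\}}$. Every member of the family, divided by $p_1$, is in the span of the $f_a$. It therefore suffices to bound $|J|$.

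For every partition of $\{1,\dots,n\}$ into nonempty sets $A$ and $B$, connectedness gives a function
$$0\not\equiv F\in\operatorname{span}\{f_a:a\in A\}\cap\operatorname{span}\{f_b:b\in B\}.\tag{1}$$
This $F$ depends only on $x_{I_A}$. In both cases below, we obtain a contradiction from a linear operator that annihilates every $f_b$ with $b\in B$, but not $F$.

*Continuous densities.* Let $\tau=2d^4(n-2)$. Start from $A=\{1\}$, and keep adding indices $b$ with $|I_b\setminus I_A|\le\tau$. If all indices get added, then $|J|\le(n-1)\tau\le8d^4(k-1)^2$.

Otherwise, let $B$ be the set of remaining indices and take $F$ from (1). For each $b\in B$ and $i\in I_b\setminus I_A$, locality gives two substitutions $T,T'$ on $N_b[i]$, differing only in coordinate $i$, such that $T'f_b=\rho\,Tf_b$ for a constant $\rho\ne1$. We pick one such triple $(T_b,T_b',\rho_b)$ for each $b$ in turn. We maintain that the chosen sets are disjoint and that applying all chosen $T_b$ to $F$ leaves a nonzero function $F'$.

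To see that the next choice is possible, note that each variable lies in at most $d$ of the sets $N_b[i]$. So at most $d^2(|B|-1)$ candidates meet an earlier choice. More than $\tau-d^2(|B|-1)\ge2d^4(|A|-1)$ candidates remain. Each meets at most $d^2$ candidates, including itself, so more than $2d^2(|A|-1)$ of them are pairwise disjoint. Since $F'$ is a combination of $|A|$ functions that are $d$-local, Lemma A.2 provides a candidate with $TF'\not\equiv0$.

The factors of $\Lambda=\prod_{b\in B}(T_b'-\rho_bT_b)$ commute, so $\Lambda f_b=0$ for all $b\in B$. But $T_b$ and $T_b'$ differ only in a coordinate on which $F$ does not depend. Hence
$$\Lambda F=\prod_b(1-\rho_b)\cdot\Big(\prod_bT_b\Big)F\not\equiv0,$$
which contradicts (1).

*Analytic densities.* Here we assign one variable to each term, after balancing the demand for variables. Given probability distributions $\mu_a$ on $I_a$ for $a=2,\dots,n$, define the *load* of variable $i$ as
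$$\lambda(i)=\sum_{a\ge2}\big(\mu_a(N_a[i])+d\,\mu_a(i)\big).$$
The total load is at most $2d(n-1)$.

Map $(\mu_a)_a$ to the set of all tuples whose $a$-th entry is supported on the minimizers of $\lambda$ in $I_a$. This correspondence acts on a compact convex set, has nonempty convex values, and has a closed graph. By Kakutani's theorem [10] it has a fixed point, which we use from now on.

Let $O=\{i:\lambda(i)>\frac1{16}\}$, so that $|O|\le32d(n-1)\le64d(k-1)$. We claim that $J\subseteq O$. If not, the sets $A=\{a:I_a\subseteq O\}$ and $B=\{1,\dots,n\}\setminus A$ are both nonempty. For $b\in B$, the fixed point property shows that $\mu_b$ is supported outside $O$.

Draw $i_b\sim\mu_b$ independently for $b\in B$. For distinct $b,c\in B$, let $E_{bc}$ be the event $i_c\in N_b[i_b]$, or equivalently $i_b\in N_b[i_c]$. For fixed $c$,
$$\sum_bP(E_{bc})\le\mathbb E\,\lambda(i_c)\le\tfrac1{16}.$$
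Moreover, $\sum_{c\in B}\mu_c(i)$ is zero on $O$ and at most $\frac1{16d}$ elsewhere. So for fixed $b$,
$$\sum_cP(E_{bc})\le\mathbb E\sum_{i\in N_b[i_b]}\ \sum_{c\in B}\mu_c(i)\le\tfrac1{16}.$$
The events that share an index with a given $E_{bc}$, including itself, thus have total probability at most $\frac14$. The event $E_{bc}$ is independent of all remaining events jointly. Under this condition, the Lovász local lemma gives an outcome in which no event occurs (take $x_E=2P(E)$ in [2, Lemma 5.1.1]). Fix such an outcome.

Let $s_b=\partial_{i_b}\log f_b$. It is not identically zero, because $i_b\in I_b$. It depends only on $N_b[i_b]$, which contains no $i_c$ with $c\ne b$. The operators $\partial_{i_b}-s_b$ therefore commute, and their product $\Lambda$ annihilates every $f_b$ with $b\in B$.

The function $F$ from (1) depends only on $x_O$, and hence on no $x_{i_b}$. Thus $\Lambda F=F\prod_b(-s_b)$. A product of nonzero analytic functions on a connected open set is nonzero, which contradicts (1). □

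**Proof of Corollary 3.4.** For $i\notin J_l$, the ratio $p(x^{i\to s})/p(x)$ is the same for all $p\in\mathcal F_l$. The blanket of $i$ consists of the other variables on which this ratio depends, so it is the same as well. List one moral graph per family. Within a family, moral graphs can differ only on edges inside $J_l$, which gives the count. □

### A.2 Counting Networks

Consider a finite set of densities whose affine hull has dimension $e$, and identify the hull with $\mathbb R^e$.

**Lemma A.3.** *For each statement $\sigma=(i,j\mid Z)$ there is a polynomial $Q_\sigma$ of degree at most two that vanishes at a member of the set exactly when that member satisfies $\sigma$.*

*Proof.* With subscripts denoting marginals, $\sigma$ says that $p_{ijZ}\,p_Z-p_{iZ}\,p_{jZ}=0$ almost everywhere. This expression is a polynomial map of degree at most two from $\mathbb R^e$ into a finite-dimensional space of functions modulo null sets. Compose it with a linear functional that is nonzero at each of the finitely many nonzero values it takes on the set. □

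**Lemma A.4.** *Suppose that any two members of the set disagree on at least $\delta>0$ of $m$ given statements. Then the set has at most $(1+4m/\delta)^e$ members.*

*Proof.* Order the members $p_1,\dots,p_n$ by nondecreasing number of satisfied statements, and let $t=\lceil\delta/2\rceil$. For $a<b$, at least $t$ statements hold for $p_b$ and fail for $p_a$. Let $g_a$ be the product of the $Q_\sigma$ over all statements that fail for $p_a$. Then $g_a(p_a)\ne0$, and $g_a$ vanishes to order at least $t$ at each $p_b$ with $b>a$.

Suppose $\sum_ag_ah_a=0$ for polynomials $h_a$ of degree less than $t$, not all zero. Take the largest $b$ with $h_b\neq0$. Then $g_bh_b$, and hence $h_b$, vanishes to order at least $t$ at $p_b$, which is impossible. So the map $(h_a)_a\mapsto\sum_ag_ah_a$ is injective, and comparing dimensions gives
$$n\le\binom{2m+t-1+e}{e}\Big/\binom{t-1+e}{e}\le\Big(1+\frac{2m}{t}\Big)^e.\qquad\square$$

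**Proof of Theorem 3.5.** Apply Theorem 3.3 to all $\Delta$-sparse explanations. Fix a family and let $H$ be the union of its moral graphs. Outside $J_l$, degrees in $H$ are at most $\Delta$. Inside $J_l$, they are at most $\Delta+\beta$.

Consider all statements $(i,j\mid Z)$ in which $\{j\}\cup Z$ consists of $H$-neighbors of $i$. Their number is
$$m\le\Delta2^{\Delta-1}M+\beta(\Delta+\beta)2^{\Delta+\beta},$$
which is at most $\Delta2^\Delta M$ for $M\ge M_0$.

Take two members of the family, with DAGs $G$ and $G'$. Call an edge $\{i,j\}$ of $H$ *disputed* if the members disagree on one of these statements about $i$ and $j$. Two nodes of a DAG are nonadjacent exactly when some set separates them, in which case the parents of one of them do. Hence every adjacency on which $G$ and $G'$ differ is disputed.

Now let $i\to h\leftarrow j$ be a v-structure of $G$. Its three pairs are edges of $H$. If none is disputed, then $i-h-j$ is an unshielded triple of $G'$, and a set not containing $h$ separates $i$ from $j$ in $G'$. So it is a v-structure of $G'$ too. The same holds with $G$ and $G'$ exchanged.

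Each pair lies in at most $\Delta-1$ v-structures of each DAG. The distance between $G$ and $G'$ is therefore at most $2\Delta$ times the number of disputed pairs.

Choose a maximal set of members whose DAGs have pairwise distance more than $r$. Every member of the family is within distance $r$ of one of them. Lemma A.4 applies to this set with $\delta=(r+1)/(2\Delta)$ and $e\le K-1$. Summing over at most $K$ families gives the bound. □

**Proof of Theorem 3.6.** For each explaining MEC, choose an explanation $p$, a DAG $G$, and a topological order. Apply Lemma A.3 to these explanations, so that $e\le K-1$. The *ordered statements* of $G$ are $(i,j\mid\mathrm{pred}(j)\setminus\{i\})$ for nonadjacent $i,j$ with $i$ before $j$, where $\mathrm{pred}(j)$ is the set of predecessors of $j$. They hold for $p$. By the intersection property, any positive density that satisfies them is Markov to $G$ [11].

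Start from $V_0=\mathbb C^e$. As long as some ordered statement $\sigma$ has $Q_\sigma\not\equiv0$ on $V_s$, let $V_{s+1}$ be an irreducible component of $V_s\cap\{Q_\sigma=0\}$ that contains $p$. The dimension drops each time, so the process stops after $s\le K-1$ steps.

The final variety determines the MEC. Indeed, if two classes end at the same variety, each of the two explanations satisfies the ordered statements of the other's DAG, and is thus Markov to it. By faithfulness, the DAGs have the same d-separations.

It remains to count the final varieties. By Bézout's inequality [9], the degrees of the components of $V\cap\{Q_\sigma=0\}$ sum to at most $2\deg V$. A given sequence of $s$ statements hence leads to at most $2^s$ varieties.

Such a sequence is specified by $s$ pairs $(i,j)$ and $s$ sets $\mathrm{pred}(j)$. These sets come from one order, so they are nested. There are $(s+1)^M$ weakly increasing chains of $s$ sets, and at most $s!$ ways to arrange each. Therefore
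$$N(M,K)\le\sum_{s=0}^{K-1}2^sM^{2s}s!\,(s+1)^M\le K!\,(2M^2)^{K-1}K^M.\qquad\square$$

## B LOWER BOUNDS

### B.1 Sparse Networks

All variables in this subsection take values in $(0,1)$, and $\chi(x)=\sin2\pi x$.

**Proof of Theorem 4.1.** *Construction.* Let $\mathbf e=(1,0,\dots,0)^\top\in\mathbb R^K$ and $\vartheta=(1,\theta)^\top$, and put
$$\Phi(c)=\big(1,\sqrt2\sin2\pi c,\dots,\sqrt2\sin2\pi(K-1)c\big)^\top,\qquad D=\operatorname{diag}\big(1,\tfrac1{4K},\dots,\tfrac1{4K}\big).$$
Define $l_j\in\mathbb R^K$ by the identity $\vartheta^\top D^{m-j}l_j=\ell_j(\theta)$. Then $\mathbf e^\top l_j=\ell_j(0)\ne0$, and $l_j$ is not parallel to $\mathbf e$.

For a vector $g$ to be chosen, let $A_j(a)=D+\chi(a)\,l_jg^\top$ and
$$p_\theta=\vartheta^\top\Phi(c_m)\prod_{j=1}^m\Phi(c_j)^\top A_j(a_j)\,\Phi(c_{j-1}).$$
The first factor is a positive density of $c_m$. Since $\Phi(c)^\top D\,\Phi(c')>\frac12$, for small $g$ the $j$-th factor is a positive conditional density of $(a_j,c_{j-1})$ given $c_j$. We take $g$ small and outside finitely many hyperplanes, namely $g^\top\mathbf e=0$ and those specified below.

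With $B(c)=\Phi(c)\Phi(c)^\top$, we can write
$$p_\theta=\vartheta^\top B(c_m)A_m(a_m)B(c_{m-1})\cdots A_1(a_1)B(c_0)\,\mathbf e.$$
Integrating out $c_j$ replaces $B(c_j)$ by the identity, and setting $c_j=\frac12$ replaces it by $\mathbf e\mathbf e^\top$. Integrating out $a_j$ and setting $a_j=\frac12$ both replace $A_j(a_j)$ by $D$.

*Markov property.* Order the variables as $c_0,a_1,c_1,\dots,a_m,c_m$. Given $c_j$, the earlier variables are independent of the later ones, so $p_\theta$ is Markov to $G_\emptyset$. The marginal density of $(c_{j-1},a_j)$ is
$$\vartheta^\top D^{m-j+1}\Phi(c_{j-1})+\ell_j(\theta)\,\chi(a_j)\,g^\top\Phi(c_{j-1}).$$
For $j\in T$ these two variables are independent. Hence $p_\theta$ is Markov to $G_T$.

*Faithfulness.* Fix $\theta\in\Theta$. Let $u$ precede $v$, and let them be d-connected in $G_T$ given $Z$. Every $c$-variable strictly between them is a noncollider on every path from $u$ to $v$, so it is not in $Z$. Set the variables in $Z$ to $\frac12$ and integrate out all others except $u$ and $v$. The result is
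$$y^\top V(x_v)\,D^s\,U(x_u)\,\mathbf e,\tag{2}$$
where $U$ and $V$ are the matrices of $u$ and $v$, the exponent $s$ counts the $a$-variables between them, and $y$ is a vector. All marginals are continuous, so it suffices to show that (2) is not a product of a function of $x_u$ and a function of $x_v$.

If it were, the bilinear form $D^s$ would have rank at most one between the span of the rows $y^\top V(x_v)$ and the span of the columns $U(x_u)\mathbf e$. The columns span $\mathbb R^K$ if $u$ is a $c$-variable, and the plane of $\mathbf e$ and $l_i$ if $u=a_i$. In both cases their span contains $\mathbf e$ and some $l\in\{l_1,\dots,l_m\}$.

If $v$ is a $c$-variable, the rows are nonzero multiples of $\Phi(x_v)^\top$ and span $\mathbb R^K$. The rank is then at least two, as $D$ is invertible.

Now let $v=a_j$. If $y^\top l_j\ne0$, the span of the rows contains $y^\top D$ and $g^\top$. Pairing these with $\mathbf e$ and $l$ gives the determinant
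$$g^\top\big[(y^\top\mathbf e)\,D^sl-(y^\top D^{s+1}l)\,\mathbf e\big].\tag{3}$$
Here $y=\mathbf e$ if $Z$ contains some $c_h$ with $h\ge j$, and $y=D^{m-j}\vartheta$ otherwise. In both cases $y^\top\mathbf e=1$, so the bracket is a nonzero vector that does not depend on $g$. We require of $g$ that (3) be nonzero. It remains to ensure $y^\top l_j\neq0$, for which there are three cases.

1. If $Z$ contains some $c_h$ with $h\ge j$, then $y^\top l_j=\ell_j(0)\ne0$.
2. If it does not and $j\notin T$, then $y^\top l_j=\ell_j(\theta)\ne0$.
3. Otherwise, every path from $u$ to $v$ ends in $c_{j-1}\to c_j\leftarrow a_j$. So $Z$ contains a descendant of $c_j$, which must be some $a_h$ with $h>j$ and $h\notin T$. Move $a_h$ to a value with $\chi(a_h)=\eta\ne0$. This adds $\eta\,\ell_h(\theta)\,g^\top D^{h-j-1}$ to $y^\top$, and gives
$$y^\top l_j=\eta\,\ell_h(\theta)\,g^\top D^{h-j-1}l_j.$$
We require of $g$ that the last factor be nonzero. For small $\eta$, the determinant (3) stays nonzero.

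Over all $\theta\in\Theta$ and all statements, we have excluded only finitely many hyperplanes for $g$. □

**Proof of Corollary 4.2.** The upper bound is Theorem 3.5, since the finitely many $M<M_0$ affect only the constant.

For the lower bound, let $m=\lfloor(M-1)/2\rfloor$, adding an isolated variable if $M$ is even. Let $n=\lfloor m/((K-1)(r+1))\rfloor$. A list needs at least one entry, so we may assume $n\ge1$. Choose distinct $t_1,\dots,t_n\in(0,\frac1{2K})$. Let $\ell_1,\dots,\ell_m$ contain each function $\theta_k-t_s$ exactly $r+1$ times, and fill the remaining places with $1+\theta_1$. Apply Theorem 4.1 with $\Theta=\{t_1,\dots,t_n\}^{K-1}$.

As episodes, take $p_\theta$ at the $K$ vertices of the simplex $\{\theta\ge0,\ \|\theta\|_1\le\frac12\}$. Each point of $\Theta$ gives a $4$-sparse explanation with positive weights. Any two of their DAGs differ in at least $2(r+1)$ adjacencies, so no list entry is within distance $r$ of both. Hence $N_\Delta(M,K,r)\ge n^{K-1}$. □

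**Proof of Proposition 4.3.** (a) Take $K$ edge-disjoint perfect matchings, and let $p_k$ be the product of $1+\frac12\chi(x_i)\chi(x_j)$ over the edges of the $k$-th. This density is Markov and faithful to any orientation of that matching.

Let $\bar p$ be the average of the $p_k$. For small $\varepsilon>0$, the functions $q_k=(1+\varepsilon)p_k-\varepsilon\bar p$ are densities, and their average is again $\bar p$. Thus each $p_k=(q_k+\varepsilon\bar p)/(1+\varepsilon)$ is a pool of them with positive weights.

(b) Take $K-1$ disjoint blocks of $\Delta+1$ variables. Let $h_b$ be the sum of $\chi(x_i)\chi(x_j)$ over the pairs in block $b$, and put
$$p_t=\prod_{b=1}^{K-1}(1+th_b)=1+\sum_{s=1}^{K-1}t^s\psi_s.$$
The functions $1,\psi_1,\dots,\psi_{K-1}$ are bounded, nonzero, and orthogonal. As episodes, take the vertices of a small simplex around $1$ in $1+\operatorname{span}\{\psi_s\}$. For small $|t|$, the density $p_t$ is a pool with positive weights.

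For $t=0$ its graph is empty. For $t\ne0$ it is Markov and faithful to a union of complete DAGs on the blocks. Indeed, for $i,j$ in one block, setting any conditioning variables to $\frac12$ leaves $1+t\chi(x_i)\chi(x_j)$.

By the Vandermonde determinant, any $K$ of the $p_t$ are linearly independent, while any $K+1$ are dependent. A direct sum cannot separate a minimal dependent set, so all $p_t$ lie in one family. □

### B.2 Arbitrary Networks

**Proof of Theorem 4.4.** *The networks.* The variables are a switch $z\in(0,1)$, real-valued *special pairs* $\{u_k,v_k\}$ for $k=1,\dots,K-1$, and a set $Y$ of $m=M-2K+1$ further real variables.

There are $K^m$ chains $T_1\subseteq\dots\subseteq T_{K-1}\subseteq Y$, and at most $M^{K-1}$ sequences of sizes. So we can fix sizes $m_k=|T_k|$ shared by at least $K^m/M^{K-1}$ chains. For each such chain, order the variables as
$$z,\ T_1,\ u_1,v_1,\ T_2\setminus T_1,\ u_2,v_2,\ \dots,\ u_{K-1},v_{K-1},\ Y\setminus T_{K-1}.$$
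Take the complete DAG in this order and delete the edges within the special pairs.

Let $E_k$ be the union of the special pairs before the $k$-th. Every variable outside $\{u_k,v_k\}$ is a common parent or a common child of $u_k$ and $v_k$. The only d-separations between two nodes are therefore
$$(u_k,v_k\mid\{z\}\cup E_k\cup T_k),\qquad k=1,\dots,K-1.\tag{4}$$
In particular, different chains give different MECs. We construct episodes that all these DAGs explain.

*The densities.* Let $\theta$ range over the simplex $\{\theta\in\mathbb R^{K-1}:\theta\ge0,\ \|\theta\|_1\le1\}$. Choose distinct numbers $t_{k,T}\in(0,\frac1K)$ for all $k$ and all $T\subseteq Y$ of size $m_k$.

Let $z$ be uniform, and divide $(0,1)$ into equal intervals, one for each *cell* listed below. On each interval, let $s=s(z)$ rise linearly from $0$ to $1$ and fall linearly back to $0$. A cell specifies the conditional density of the other variables given $z$. At $s=0$ this is always the standard Gaussian density $\gamma$.

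A *parity cell* $(W,\alpha)$ has the density $\gamma(x)\big(1+s\alpha\prod_{i\in W}\sin x_i\big)$. For $s>0$, it violates $(i,j\mid Z)$ exactly when $\alpha\ne0$ and $\{i,j\}\subseteq W\subseteq Z\cup\{i,j\}$. We use the following cells.

1. A parity cell $(\{i,j\},\frac12)$ for each nonspecial pair of variables other than $z$.
2. A parity cell $(\{u_k,v_k,i\},\frac12)$ for each $k$ and each $i$ in a later special pair.
3. A parity cell $(T\cup\{u_k,v_k\},\ \theta_k-t_{k,T})$ for each $k$ and each $T\subseteq Y$ of size $m_k$.
4. For each $k$, a centered Gaussian with unit variances, defined as follows. Put $\omega_i=1$ on $Y$ and $\omega_i=M$ on $E_k$. Each $i\in Y\cup E_k$ has covariance $\sqrt{\varepsilon s\omega_i}$ with both $u_k$ and $v_k$. The covariance of $u_k$ and $v_k$ is $\varepsilon s(m_k+M|E_k|)$, and all other covariances are zero. We take $\varepsilon>0$ so small that all eigenvalues lie in $[\frac12,2]$.
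5. One cell in which the variables are independent $\mathcal N(s\kappa,1)$, for a large constant $\kappa$.

The joint density $p_\theta$ is continuous, positive, and affine in $\theta$. The episodes are its values at the $K$ vertices of the simplex. For a given chain, set $\theta_k=t_{k,T_k}$, which is a pool with positive weights. We show that it satisfies exactly the statements (4).

*Statements conditional on $z$.* The statement $(i,j\mid Z\cup\{z\})$ holds exactly when $(i,j\mid Z)$ holds in every cell. Cells of type 1 force $\{i,j\}=\{u_k,v_k\}$ for some $k$. Type 2 forces $Z\subseteq Y\cup E_k$. In the $k$-th cell of type 4, the conditional covariance is then
$$\varepsilon s\Big(m_k+M|E_k|-\sum_{i\in Z}\omega_i\Big).$$
As $|Y|<M$, it vanishes exactly when $Z=E_k\cup T$ with $T\subseteq Y$ of size $m_k$. Type 3 now forces $\theta_k=t_{k,T}$, that is, $T=T_k$.

Conversely, $(u_k,v_k\mid E_k\cup T_k)$ holds in all parity cells, in cell 5, and in the $k$-th cell of type 4. In a cell of type 4 with smaller index, $u_k$ is independent of everything. In one with larger index, all variables in the statement are mutually independent. So (4) holds.

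*Statements about $z$.* In cell 5, the conditional distribution of $X_i$ given $z$ and any other variables is $\mathcal N(s\kappa,1)$, which varies with $z$. Thus every statement $(z,i\mid Z)$ fails.

*Statements without $z$.* Let $W=Z\cup\{i,j\}$, and evaluate the continuous marginal $p_W$ at $\frac\kappa2\mathbf 1+y$ for fixed $y$. Cells of types 1 to 4 contribute $e^{-\Omega(\kappa^2)}$, uniformly in $\theta$. Within cell 5, $s$ is uniform on $[0,1]$. As $\kappa\to\infty$, we therefore get
$$\kappa\,p_W\big(\tfrac\kappa2\mathbf 1+y\big)\ \longrightarrow\ C\int_{\mathbb R}\prod_{h\in W}e^{-(y_h-t)^2/2}\,dt=C'\exp\Big(-\tfrac12\sum_{h\in W}(y_h-\bar y)^2\Big),$$
where $C,C'>0$ and $\bar y$ is the mean of the entries of $y$. The exponent contains the term $y_iy_j/|W|$, so some $2\times2$ determinant in $(y_i,y_j)$ is nonzero in the limit. It is then nonzero for all large $\kappa$, and the statement fails. One $\kappa$ works for all of the finitely many statements and chains.

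The statements (4) are the ordered statements of the DAG, so the positive density $p_\theta$ is Markov to it. No other statement holds, so it is also faithful. This gives at least $K^m/M^{K-1}$ explaining MECs, and the limit follows with Theorem 3.6. □
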